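# The Worst-Case Expansion of FastMap in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Similarity queries on complex objects are often answered by embedding the objects in a vector space. If the embedding enlarges distances, relevant objects can be lost. Hjaltason and Samet showed that this can happen with FastMap on non-Euclidean data. They bounded the expansion of $k$ coordinates by $O(\beta^{2(k-1)})$, assuming that every pivot distance and interobject distance is at least $1/\beta$ times the first pivot distance. Under the same assumptions, we show that the worst-case expansion is $(4+O(1/\beta))(2\beta)^{k-1}$, uniformly in $k\ge2$. The exponent remains $k-1$ when the two pivots must be farthest from each other. In contrast, keeping one pivot fixed gives expansion at most $2^{k+2}\beta$. We also analyze the heuristic of Wang et al. for negative squared distances, with pivots chosen by signed distance. For fixed $k\ge3$ and large $\beta$, its worst-case expansion is $\beta^{2^{\Theta(k)}}$.

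## 1 Introduction

Databases of images, documents and biological sequences are searched with distance functions that are costly to evaluate. FastMap, due to Faloutsos and Lin [3], reduces this cost by assigning $k$ coordinates to each object, using only its distances to $k$ pairs of *pivot objects*. A query is first answered among the resulting vectors, and the candidates are then checked with the true distance.

### 1.1 Expansion

The *expansion* of a map $F$ from a metric space $(S,d)$ to Euclidean space is the maximum of $\|F(a)-F(b)\|/d(a,b)$ over distinct objects. The map is *contractive* if its expansion is at most 1. In general, the expansion is the factor by which a search radius must be enlarged to rule out false dismissals.

Hjaltason and Samet [5, Theorem 1] proved that FastMap need not be contractive on non-Euclidean metrics (see also [6]). They showed that the worst-case expansion of one coordinate is 3. For more coordinates, they assumed that pivot distances and interobject distances are at least $1/\beta$ times the first pivot distance. They obtained the bound $36\beta^2$ for $k=2$ and indicated an extension to $O(\beta^{2(k-1)})$. Numerical optimization gave examples with expansion about $6\beta$ for $k=2$, and suggested that the true order is $\beta^{k-1}$. We know of no later improvement of these bounds.

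Their computations also suggested that a heuristic of Wang et al. [10] reduces the expansion considerably. With it, the largest values they found were 7 for $k=2$ and 14 for $k=3$.

Other work has clarified the algebra of FastMap or changed the setting. Platt [9] identified FastMap as a Nyström method, and Ostrouchov [8] described it by Householder reflections. Connor et al. [2] obtained contractive pivot-based embeddings for spaces whose small subsets are Euclidean. Cohen et al. [1] obtained a contractive relative of FastMap for graphs by changing its formulas.

### 1.2 Results

The table lists our results. In every row, pivot distances are at least $1/\beta$ times the first one. The upper bound in the first two rows also assumes this of interobject distances, and all our examples satisfy both assumptions.

| Method | Worst-case expansion | Theorem |
|---|---|---|
| FastMap as analyzed in [5] | between $(8\beta-16)(2\beta)^{k-2}$ and $(8\beta+7)(2\beta)^{k-2}$, for $k\ge2$, $\beta\ge20$ | 1 |
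| Mutually farthest pivots | between $(\beta/50)^{k-1}$ and the same upper bound, for $k\ge2$, $\beta\ge250$ | 2 |
| One fixed pivot, or exact farthest pairs | at most $2^{k+2}\beta$ | 3 |
| Heuristic of [10], pivots chosen by signed distance | $\Omega(\beta^{2^{\lfloor k/3\rfloor}-1})$ and $O(\beta^{2^{k-1}-1})$, for fixed $k\ge3$ as $\beta\to\infty$ | 4 |

### 1.3 Outline

Section 2 defines the model. Section 3 determines the expansion of FastMap, and Section 4 examines other ways of choosing pivots. Section 5 treats the heuristic of [10]. Section 6 draws conclusions and lists open questions.

## 2 FastMap

This section fixes notation (Section 2.1) and records the linear algebra that we need (Section 2.2).

### 2.1 Definition

Let $(S,d)$ be a finite metric space and put $D_1=d^2$. Iteration $i$ chooses pivots $r_i,s_i$ with $D_i(r_i,s_i)>0$. Their *pivot distance* is $\ell_i=\sqrt{D_i(r_i,s_i)}$. It then sets

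$$x^i_o=\frac{D_i(r_i,o)+\ell_i^2-D_i(s_i,o)}{2\ell_i},\qquad D_{i+1}(a,b)=D_i(a,b)-(x^i_a-x^i_b)^2. \tag{1}$$

The embedding after $i$ iterations is $F_i(o)=(x^1_o,\dots,x^i_o)$. The values $D_i(a,b)$ are non-increasing in $i$ and may be negative.

Fix $\beta\ge1$ and write $\varepsilon=1/\beta$. We always scale $d$ so that $\ell_1=1$. A run is *legal* if, in each iteration,

$$\ell_i\ge\varepsilon\qquad\text{and}\qquad D_i(r_i,o)\le\ell_i^2\quad\text{for all }o\in S.$$

The second condition says that $s_i$ is a farthest object from $r_i$, with ties allowed. It implies that $S$ has diameter at most 2. A run is *separated* if distinct objects are at distance at least $\varepsilon$. These are the assumptions of [5, Section 5.6 and Lemma 7]. Let $E_k(\beta)$ be the supremum of the expansion of $F_k$ over all legal, separated runs on all finite metric spaces.

### 2.2 Basic Properties

For formal differences of objects, define

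$$B_i(a-b,c-e)=\tfrac12\big(D_i(a,e)+D_i(b,c)-D_i(a,c)-D_i(b,e)\big).$$

Put $u_i=s_i-r_i$. For $\mu=a-b$, write $x^i(\mu)=x^i_a-x^i_b$ and $F_i(\mu)=F_i(a)-F_i(b)$. Equation 1 gives

$$x^i(\mu)=B_i(\mu,u_i)/\ell_i,\qquad B_{i+1}(\mu,\nu)=B_i(\mu,\nu)-x^i(\mu)x^i(\nu).$$

This is Cholesky elimination, in keeping with the matrix views in [8, 9]. We have $x^i(u_i)=\ell_i$ and $B_{i+1}(u_i,\cdot)=0$, so $x^j(u_i)=0$ for $j>i$. Summing the recurrence gives, for $m\le i$,

$$B_m(\mu,u_i)=\sum_{j=m}^{i}x^j(u_i)\,x^j(\mu). \tag{2}$$

Let $G$ be the matrix of $B_m$ on $u_m,\dots,u_i$, and let $g=(B_m(\mu,u_j))_{j=m}^i$. By Equation 2, $G=LL^T$ and $g=L\,(x^j(\mu))_{j=m}^i$, where $L$ is triangular with diagonal $\ell_m,\dots,\ell_i$. Hence

$$\sum_{j=m}^i x^j(\mu)^2=g^TG^{-1}g. \tag{3}$$

Moreover, the values $\ell_j^2$ are the ratios of successive leading principal minors of $G$.

Finally, let $\delta=d(a,b)$ and $\bar d_o=(d(o,a)+d(o,b))/2$. The triangle inequality gives $|d(o,a)^2-d(o,b)^2|\le2\delta\bar d_o$, so

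$$|B_1(a-b,u_i)|\le\delta(\bar d_{r_i}+\bar d_{s_i}). \tag{4}$$

## 3 Expansion of FastMap

We first prove the upper bound (Section 3.1). We then show how to extend an example from two coordinates to any number (Section 3.2), and apply this to obtain a matching lower bound (Section 3.3).

### 3.1 Upper Bound

**Lemma 1** *In a legal run, the expansions $e_i$ of $F_i$ satisfy $e_i\le2\beta(e_{i-1}+2)$ for $i\ge2$.*

**Proof** Let $\mu=a-b$, $f=\|F_{i-1}(\mu)\|$ and $w=\|F_{i-1}(u_i)\|$. Then $w^2+\ell_i^2=d(r_i,s_i)^2\le4$. Equations 2 and 4 give $\ell_i|x^i(\mu)|\le4\delta+wf$. Therefore

$$\ell_i^2\|F_i(\mu)\|^2\le\ell_i^2f^2+(4\delta+wf)^2\le4(f+2\delta)^2.\qquad\blacksquare$$

Since $e_1\le3$, this already gives the order $(2\beta)^{k-1}$, even without separation. The leading constant is decided by the second iteration.

**Lemma 2** *For all $\beta\ge1$, $E_2(\beta)\le8\beta+3$.*

**Proof** Call the pivot pairs $(r,s)$ and $(p,t)$, and write $x=x^1$ and $\ell=\ell_2$. For each object $o$, the triangle $r,s,o$ can be drawn in the plane. Thus, for some $h_o\ge0$,

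$$d(r,o)^2=x_o^2+h_o^2,\qquad d(s,o)^2=(1-x_o)^2+h_o^2.$$

Since $d(r,o)\le1$, we have $|x_o|\le1$ and $x_o\le1-d(s,o)^2/2\le3-2d(s,o)$.

Fix $a\ne b$. Put $\bar x=(x_a+x_b)/2$ and $R=|x^2_a-x^2_b|/\delta$, where the superscript denotes the second coordinate. Equation 4 and the preceding inequality give

$$|x_a-x_b|\le\delta(5-\bar x)/2\le3\delta.$$

By Equations 2 and 4,

$$\ell R\le\bar d_p+2+|x_t-x_p|(5-\bar x)/2\le10. \tag{5}$$

We claim that $R\le8\beta+17/8$. This follows from Equation 5 if $\ell\ge5\varepsilon/4$, so assume $\ell<5\varepsilon/4\le5\delta/4$. Legality gives $d(p,o)\le|x_o-x_p|+\ell$ for every $o$.

*Case 1: $x_p\le\max(x_a,x_b)$.* The average of $|x_a-x_p|$ and $|x_b-x_p|$ is either $\bar x-x_p$ or $\bar x-\min(x_a,x_b)$. Both are at most $\bar x+1$. Equation 5 yields

$$\ell R\le(\bar x+1+\ell)+2+(5-\bar x)=8+\ell,$$

which proves the claim.

*Case 2: $x_p>\max(x_a,x_b)$.* Put $m=x_p-\bar x\in[0,2]$. Equation 5 gives

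$$R\le\beta(2+m+3|x_t-x_p|)+1. \tag{6}$$

For a second estimate, note that $h_p^2=D_2(p,s)\le\ell^2$. Thus, for $o\in\{a,b\}$,

$$d(p,o)\ge d(s,o)-d(s,p)\ge x_p-x_o-\ell.$$

Use $y^2-z^2\ge2z(y-z)$ with $y=d(p,o)$ and $z=x_p-x_o\in[0,m+3\delta/2]$. Together with legality, this gives

$$-2\ell m-3\ell\delta\le D_2(p,o)\le\ell^2.$$

Also, $|D_2(t,a)-D_2(t,b)|\le4\delta+6\delta|x_t-\bar x|$. Substituting in Equation 1,

$$R\le\frac{\ell}{2\delta}+\frac m\delta+\frac32+\frac{2+3|x_t-\bar x|}{\ell}\le\beta(2+m+3|x_t-\bar x|)+\frac{17}8. \tag{7}$$

Let $n=\min(|x_t-x_p|,|x_t-\bar x|)$. If $x_t\in[\bar x,x_p]$, then $n\le m/2$. Otherwise $n\le2-m$, because all three numbers lie in $[-1,1]$. In both cases $m+3n\le6$, so Equations 6 and 7 prove the claim.

The expansion is therefore at most $\sqrt{9+(8\beta+17/8)^2}\le8\beta+3$. ■

### 3.2 Subsequent Iterations

To add coordinates to an example, we replace a spare object $z$ by many copies and use these as pivots.

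**Lemma 3** *Let $w\ge5\varepsilon$, and let $T$ be a finite set containing distinct objects $r,s,p,t,z$. Consider metrics on $T$, indexed by $\alpha\in[0,5w\varepsilon]$, that agree except that $d(t,z)^2=A+\alpha$ for a fixed $A$. Suppose that, for every $\alpha$:*

1. *the pivot pairs $(r,s),(p,t)$ give a legal, separated run with $\ell_1=1$ and $\ell_2=\varepsilon$;*
2. *$d(z,o)\ge w/2$ and $D_3(z,o)\le0$ for all $o\ne z$.*

*Then, for every $k\ge2$, we can replace $z$ by $2(k-2)$ objects and extend the run to a legal, separated run with $k$ iterations such that*

$$\|F_k(a)-F_k(b)\|\ge(w\beta)^{k-2}|x^2_a-x^2_b|\qquad\text{for }a,b\in T\setminus\{t,z\}.$$

*For $i\ge3$, both $D_i(r_i,o)$ and $D_i(s_i,o)$ are non-positive whenever $o\notin\{r_i,s_i\}$.*

**Proof** Put $\theta_i=\varepsilon^2(\varepsilon/w)^{2(i-2)}$ for $i\ge2$. For $i\ge3$, put

$$\rho_i=w\sqrt{\theta_{i-1}},\qquad\gamma_i=w\sqrt{\theta_{i-1}-\theta_i}\le\rho_i.$$

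Then $\rho_3=w\varepsilon$ and $\rho_{i+1}\le\rho_i/5$. For $3\le i\le k$, let $r_i$ and $s_i$ be copies of $z$ with $\alpha=3\rho_i$ and $\alpha=3\rho_i+2\gamma_i$, respectively. Place distinct copies at distance $w$.

Only triangles with exactly two copies need checking. Their other two sides have length at least $w/2$ and differ by at most $5w\varepsilon/w\le w$. Thus we have a metric. It is separated, and the first two iterations remain legal.

All copies have the same first coordinate. For $j\ge3$, the objects $r_j,s_j$ are equidistant from every other object except $t$. Hence $B_2(\mu,u_j)=0$ whenever $\mu$ involves none of $t,r_j,s_j$. The matrix $G$ of $B_2$ on $u_2,\dots,u_i$ consequently has entries

$$G_{22}=\varepsilon^2,\qquad G_{2j}=G_{j2}=-\gamma_j,\qquad G_{jj}=w^2\quad(3\le j\le i),$$

and zeros elsewhere. Its determinant is

$$w^{2(i-2)}\Big(\varepsilon^2-\sum_{j=3}^i\gamma_j^2/w^2\Big)=w^{2(i-2)}\theta_i=\varepsilon^{2(i-1)}.$$

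So all the iterations are defined, $\ell_i=\varepsilon$, and $(G^{-1})_{22}=1/\theta_i$. If $\mu$ involves neither $t$ nor a pivot of iterations $3,\dots,i$, Equation 3 becomes

$$\sum_{j=2}^i x^j(\mu)^2=B_2(\mu,u_2)^2/\theta_i. \tag{8}$$

Taking $i=k$ and $\mu=a-b$ gives the stated inequality.

It remains to prove the last assertion, which also implies legality. A copy and an original object already have $D_3\le0$. Now let $o$ belong to pair $i$ and $o'$ to pair $j$, where $3\le i<j$. Their parameters $\alpha$ differ by at least $3\rho_i-5\rho_j\ge2\rho_i$, so $|B_2(o-o',u_2)|\ge\rho_i$. By Equation 8,

$$D_j(o,o')\le D_i(o,o')\le w^2-\rho_i^2/\theta_{i-1}=0.\qquad\blacksquare$$

### 3.3 Lower Bound

**Lemma 4** *For $k\ge2$ and $\beta\ge20$, some legal, separated run on $2k+1$ objects has expansion at least $(8\beta-16)(2\beta)^{k-2}$.*

**Proof** Take $w=2$ and $\lambda=2-\varepsilon-25\varepsilon^2/2$. Put $\lambda'=\sqrt{\lambda^2+\varepsilon^2}$, and use the following distances.

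| | $s$ | $p$ | $t$ | $b$ | $z$ |
|---|---|---|---|---|---|
| $r$ | $1$ | $1-\varepsilon$ | $1$ | $1$ | $1$ |
| $s$ | | $2-\varepsilon$ | $5\varepsilon$ | $2-2\varepsilon$ | $1$ |
| $p$ | | | $\lambda'$ | $\varepsilon$ | $1$ |
| $t$ | | | | $\lambda+\varepsilon$ | $\sqrt{1+\alpha}$ |
| $b$ | | | | | $1$ |

The triangle inequalities without $z$ follow from $2-2\varepsilon\le\lambda\le\lambda'\le2-\varepsilon$. For those with $z$, observe that all distances are at most 2, that $1\le d(t,z)\le1+5\varepsilon$, and that $t$ is at distance at least $5\varepsilon$ from every other object.

The first iteration is legal, and its coordinates are

$$x^1_p=-1+\varepsilon,\quad x^1_t=1-25\varepsilon^2/2,\quad x^1_b=-1+4\varepsilon-2\varepsilon^2,\quad x^1_z=1/2.$$

Thus $D_2(p,t)=\varepsilon^2$ and $D_2(p,r)=D_2(p,s)=0$. Furthermore,

$$D_2(p,b)=\varepsilon^2-(3\varepsilon-2\varepsilon^2)^2<-\varepsilon^2,\qquad D_2(p,z)=1-(3/2-\varepsilon)^2<0.$$

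So the second iteration is legal.

We next check that $D_3(z,\cdot)\le0$. Both $D_2(z,p)$ and $D_2(z,b)$ are already negative. Since $D_2(t,z)\ge3/4$ and $D_2(p,z)+\varepsilon^2\le-1.1$, we have $x^2_z\le-18$. On the other hand, $x^2_r=x^2_s\ge-12\varepsilon$ and $x^2_t=\varepsilon$. Hence $D_3(z,o)<0$ for $o=r,s,t$ as well.

Finally, $D_2(t,b)=(4\varepsilon-2\varepsilon^2)(2\lambda-2\varepsilon+2\varepsilon^2)$, and so

$$x^2_p-x^2_b\ge\frac{D_2(t,b)}{2\varepsilon}\ge(2-\varepsilon)(4-6\varepsilon)\ge8-16\varepsilon.$$

Apply Lemma 3 to $p$ and $b$, whose distance is $\varepsilon$. ■

Lemma 1 implies $e_i+4\le2\beta(e_{i-1}+4)$. Combining this with Lemmas 2 and 4 gives our main result.

**Theorem 1** *For all $k\ge2$ and $\beta\ge20$,*

$$(8\beta-16)(2\beta)^{k-2}\le E_k(\beta)\le(8\beta+7)(2\beta)^{k-2}.$$

*The upper bound holds for all $\beta\ge1$.* ■

For example, $784\le E_2(100)\le807$. The upper bound in [5] for this case is 360,000, and the numerical example there has expansion about 600.

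## 4 Choosing Pivot Objects

The pivot search of [3] repeatedly moves to the object farthest from the current one. Running it to convergence does not lower the exponent (Section 4.1), but a simpler rule does (Section 4.2).

### 4.1 Mutually Farthest Pivots

**Theorem 2** *For $k\ge2$ and $\beta\ge250$, some legal, separated run on $2k+1$ objects has expansion at least $(\beta/50)^{k-1}$, although in every iteration each pivot is the unique farthest object from the other.*

**Proof** Take $w=1/50$, $c=\sqrt{1-\varepsilon^2}$ and the following distances.

| | $s$ | $p$ | $t$ | $b$ | $z$ |
|---|---|---|---|---|---|
| $r$ | $1$ | $\varepsilon$ | $\varepsilon$ | $c$ | $(1+\varepsilon)/2$ |
| $s$ | | $c$ | $c$ | $\varepsilon$ | $(1+\varepsilon)/2$ |
| $p$ | | | $\varepsilon$ | $1-\varepsilon/2$ | $(1-\varepsilon)/2$ |
| $t$ | | | | $1-\varepsilon$ | $\sqrt{(1/2-\varepsilon/4)^2+\alpha}$ |
| $b$ | | | | | $(1+\varepsilon)/2$ |

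Since $\alpha\le\varepsilon/10$, we have $d(t,z)\le1/2-\varepsilon/8$. Group the objects as $\{r,p,t\}$, $\{s,b\}$ and $\{z\}$. A triangle with two vertices in one group has a shortest side $\varepsilon$, and its other sides differ by at most $\varepsilon$. A triangle meeting all three groups has longest side at most 1, and its other sides sum to at least 1. Thus $d$ is a metric.

The objects $r,s$ are uniquely farthest from each other. They give $x^1_p=x^1_t=\varepsilon^2$, $x^1_b=1-\varepsilon^2$ and $x^1_z=1/2$. Hence $D_2(p,t)=\varepsilon^2$. From either $p$ or $t$, the value of $D_2$ is $\varepsilon^2-\varepsilon^4$ to $r$ and $s$, and is negative to $b$ and $z$. So $p,t$ are also uniquely farthest from each other.

The second coordinate is $x^2_o=\varepsilon/2+(d(p,o)^2-d(t,o)^2)/(2\varepsilon)$. It is at most $-1/10$ at $z$ and non-negative elsewhere. As $D_2(z,\cdot)\le\varepsilon$, we get $D_3(z,\cdot)\le0$.

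Finally, $x^2_b-x^2_s=1/2-3\varepsilon/8\ge1/3$ and $d(s,b)=\varepsilon$. Lemma 3 gives expansion at least $(\beta/3)(\beta/50)^{k-2}$, and its last assertion gives the required property of the later pivots. ■

### 4.2 Anchored Pivots

Call a run *anchored* if $r_i=r_1$ for all $i$, and *diametral* if each pivot pair maximizes $D_i$ over all pairs. An anchored run needs only one scan of the objects to choose each pivot. It amounts to Cholesky factorization with diagonal pivoting. The proof below adapts the classical $2^k$ estimate for that method and Kahan's extremal matrix (see [4, 7]) to non-Euclidean metrics.

**Theorem 3** *In a legal run that is anchored or diametral,*

$$\|F_k(q)-F_k(o)\|\le2^{k+2}\beta\,d(q,o)$$

*for every $o\in S$ and every query object $q$ in any metric space containing $S$. For fixed $k\ge2$, there are legal, separated, anchored runs with expansion at least $(1-o(1))2^{k-1}\beta$ as $\beta\to\infty$.*

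**Proof** Let $\mu=q-o$ and $\delta=d(q,o)$. The four distances between $\{q,o\}$ and $\{r_i,s_i\}$ sum to at most $8+2\delta$. Apply Equation 4, and then apply it with the two pairs interchanged. This gives

$$|B_1(\mu,u_i)|\le(4+\delta)\min(\delta,2)\le6\delta.$$

For $j<i$, Equation 2 and either pivot rule give $x^j(u_i)^2\le D_j(r_i,s_i)\le\ell_j^2$. By Equation 2 again, the numbers $\phi_i=\ell_i|x^i(\mu)|$ satisfy $\phi_i\le6\delta+\sum_{j<i}\phi_j$. Hence $\phi_i\le6\delta\,2^{i-1}$, and

$$\|F_k(\mu)\|\le6\beta\delta\sqrt{(4^k-1)/3}\le2^{k+2}\beta\delta.$$

For the lower bound, put $\sigma=\beta^{-1/(k-1)}$ and $c=\sqrt{1-\sigma^2}$. In $\mathbf R^k$, take the anchor $r=0$ and the unit vectors

$$s_i=(-c,-c\sigma,\dots,-c\sigma^{i-2},\sigma^{i-1},0,\dots,0).$$

Add an object $b$ with $d(b,o)=d(r,o)+\varepsilon$ for each of these points $o$. We have $D_j(r,s_i)=\sigma^{2(j-1)}$ for $j\le i$, $D_j(r,s_i)=0$ for $j>i$, and $D_j(r,b)\le\varepsilon^2$. So the pairs $(r,s_i)$ form a legal, separated run with $\ell_i=\sigma^{i-1}$.

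Since $B_1(b-r,u_i)=-\varepsilon$, Equation 2 gives $\ell_ix^i_b=-\varepsilon(1+c)^{i-1}$. The expansion is at least $(1+c)^{k-1}\beta$, and $c\to1$. ■

## 5 Heuristic for Non-Euclidean Metrics

Wang et al. [10] give a projected distance a negative sign when its square would be negative. We use the formulation in [5, Section 5.8]. Writing $D_i$ for the signed square of the projected distance, Equation 1 is replaced by

$$x^i_o=\frac{|D_i(r_i,o)|+\ell_i^2-|D_i(s_i,o)|}{2\ell_i},\qquad D_{i+1}(a,b)=|D_i(a,b)|-(x^i_a-x^i_b)^2. \tag{9}$$

Legality is defined as before. In particular, farthest objects are determined by signed values, and pivot distances are positive.

We show that the absolute values allow three iterations to square the size of the coordinates. Section 5.1 describes the configuration that does this, and Section 5.2 shows how to repeat it. All limits are taken as $\varepsilon\to0$.

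### 5.1 Stages

All distances between distinct objects will lie in $[1/2,1]$, so the triangle inequality holds automatically. We start with nine objects: $r,s,t$ and the pairs $r_{3+h},s_{3+h}$ for $h=0,1,2$. We may add finitely many *candidates* $o_v$, with parameters $v=(v_0,v_1,v_2)\in(0,1/4)^3$.

Put $\eta=1/100$, $f(r_{3+h})=2h+2$, $f(s_{3+h})=2h+5/2$ and $f(o_v)=0$. Every distance is $1/2$, except that $d(r,s)=1$ and

$$\begin{aligned}
d(r,t)^2=d(s,t)^2&=\tfrac14+\eta^2,& d(t,o)^2&=\tfrac14+2\eta f(o)\quad(o\ne r,s,t),\\
d(r_{3+h},s_{3+h})^2&=\tfrac14+(C^{2-h}\varepsilon)^2,& d(r_{3+h},s_{3+h'})^2&=\tfrac12\quad(h\ne h'),\\
d(s_{3+h},o_v)^2&=\tfrac14+v_h.
\end{aligned}$$

Here $C\ge1$ is a constant to be chosen. Once the pivots are fixed, the coordinates and $D_i$-values of a further candidate depend continuously on its parameter. Adding it changes no values among the other objects.

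A *stage* at iteration $i$ has a scale $M=M(\varepsilon)\ge1$ and a non-empty open set $V$ of parameters, independent of $\varepsilon$. For each constant $C\ge1$ and all sufficiently small $\varepsilon$, it specifies a set $P$ of objects. This set consists of the pivots of the first $i-1$ iterations and three new pairs $\Pi_h=\{r_{i+h},s_{i+h}\}$, $h=0,1,2$. As $\varepsilon$ varies, members of $P$ are identified by their roles. Put

$$g_h(o)=|D_i(r_{i+h},o)|-|D_i(s_{i+h},o)|.$$

We require the following on $P$ together with any finite set of candidates from $V$.

- **(a)** The first $i-1$ iterations are legal, $D_i=O(M)$ uniformly, and $D_i(r_i,o)<0$ for $o\notin\Pi_0$.
- **(b)** $D_i(r_{i+h},s_{i+h})=(C^{2-h}\varepsilon)^2$, and $g_h$ is constant on $\Pi_{h'}$ for $h<h'$.
- **(c)** Each $g_h/M$ converges, on $P$ and uniformly on $V$, to a limit $\bar g_h$ independent of $C$. The map $v\mapsto(\bar g_0,\bar g_1,\bar g_2)(o_v)$ is affine and invertible.
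- **(d)** The function $\bar g_0$ isolates $\Pi_1$ and $\Pi_2$, and $\bar g_1$ isolates $\Pi_2$.

Here a function *isolates* a pair if its value on that pair is taken at no other member of $P$. By (b), $\bar g_h=0$ on $\Pi_h$.

**Lemma 5** *The nine initial objects form a stage at iteration 3 with $M=1$ and $V=(0,1/4)^3$.*

**Proof** Use the pivot pairs $(r,s)$ and $(r,t)$. Every object other than $r,s$ has first coordinate $1/2$. Hence $D_2(r,t)=\eta^2$ and $D_2(r,o)=0$ for $o\ne t$, so both iterations are legal.

The second coordinate is 0 at $r$ and $s$, is $\eta$ at $t$, and is $-H-f(o)$ elsewhere, where $H=(1/4-\eta^2)/(2\eta)>12$. Therefore $D_3$ has the required value within each $\Pi_h$, and is negative between $\Pi_h$ and every other object. Substitution gives

$$g_h=2(h'-h)\ \text{ on }\Pi_{h'}\ (h'\ne h),\qquad g_h(o_v)=v_h-2h-\tfrac94,$$

and $g_h=-H-2h-9/4$ on $r,s,t$. Conditions (a)–(d) follow. ■

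### 5.2 Repeated Squaring

**Lemma 6** *Given a stage at iteration $i$ with scale $M$, put $X=M/\varepsilon$. For a suitable constant $C$ and all small $\varepsilon$, its three pairs give legal iterations $i,i+1,i+2$ on $P$, and $x^i$ has spread $\Omega(X)$ on $P$. Moreover, six candidates can be added to obtain a stage at iteration $i+3$ with scale $X^2$.*

**Proof** Shrink $V$ to a ball on whose closure each $\bar g_h$ avoids the finitely many values that it takes on $P$. This is possible by (c). Note that $M=o(X^2)$. We write $\Delta$ for the difference of a quantity between two objects.

*Step 1: the three iterations.* Iteration $i$ is legal by (a) and (b), and $x^i=(\ell_i^2+g_0)/(2\ell_i)$ with $\ell_i=C^2\varepsilon$. This coordinate is constant on $\Pi_1$ and on $\Pi_2$. By (d) and the choice of $V$, it differs by $\Omega(X)$ between either pair and any object outside that pair. This proves the assertion about spread. It also shows that $D_{i+1}$ is negative between either pair and any object outside it, while $D_{i+1}=D_i$ within each of the two pairs.

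Iteration $i+1$ is therefore legal, with $\ell_{i+1}=C\varepsilon$. Expanding the absolute values in Equation 9 gives

$$x^{i+1}=(\ell_{i+1}^2-g_1)/(2\ell_{i+1})\qquad\text{outside }\Pi_1.$$

In particular, $x^{i+1}$ is constant on $\Pi_2$, so $\ell_{i+2}=\varepsilon$. Between $\Pi_2$ and any other object,

$$D_{i+2}/X^2\longrightarrow(\Delta\bar g_0)^2/(4C^4)-(\Delta\bar g_1)^2/(4C^2).$$

For large $C$, this limit is negative and bounded away from zero. Thus iteration $i+2$ is legal, and $x^{i+2}=(\ell_{i+2}^2+g_2)/(2\ell_{i+2})$ outside $\Pi_2$.

On $\Pi_h$ itself, $x^{i+h}/X\to0=\bar g_h$. Consequently, uniformly over all objects,

$$(x^i,x^{i+1},x^{i+2})/X\longrightarrow(y_0,y_1,\omega):=\Big(\frac{\bar g_0}{2C^2},-\frac{\bar g_1}{2C},\frac{\bar g_2}{2}\Big).$$

Call $(\xi,\zeta,\omega)=(y_0+y_1,\,y_0-y_1,\,\omega)$ the *position* of an object. Equation 9 gives the uniform limits

$$D_{i+2}/X^2\longrightarrow\Delta\xi\,\Delta\zeta,\qquad D_{i+3}/X^2\longrightarrow K:=|\Delta\xi\,\Delta\zeta|-(\Delta\omega)^2. \tag{10}$$

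Say that two positions are *apart* if $\Delta\xi\,\Delta\zeta\ne0$ and $K<0$. Fix $C$ large enough that, in addition, $|\Delta y_0|<|\Delta y_1|<|\Delta\omega|$ between each member of $P$ and each candidate from $V$. Their positions are then apart.

The position of a candidate is an invertible affine function of its parameter, so these positions fill an open set. Translate all positions so that this set contains the origin. Choose a ball $V'$, with closure in $V$, such that all positions from this closure are apart from the origin.

*Step 2: the new pivots.* For a small constant $\tau>0$, we choose pairs $\Pi'_h=\{r'_h,s'_h\}$ of candidates whose limiting positions are $\tau$ times the following.

| $h$ | $r'_h$ | $s'_h$ |
|---|---|---|
| 0 | $(-1,0,0)$ | $(1,0,0)$ |
| 1 | $(2,-1,10)$ | $(2,1,10)$ |
| 2 | $(1/2,6,20)$ | $(7/2,3,23)$ |

The function $K$ vanishes within each pair and is negative between different pairs. Put $g'_h(o)=|D_{i+3}(r'_h,o)|-|D_{i+3}(s'_h,o)|$, and let $C'\ge1$ be any constant.

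Give each $r'_h$ exactly its listed position. Then choose $s'_0,s'_1,s'_2$, in this order, to solve the equations in the middle column below. The last column gives the limiting equations for the unknown position, after division by the appropriate power of $X$ and in units of $\tau$.

| Unknown | Exact equations | Limiting equations near the listed position |
|---|---|---|
| $s'_0$ | $\Delta x^{i+2}=0$ and $D_{i+2}=(C'^2\varepsilon)^2$ on $\Pi'_0$; $\xi=\tau$ | $\omega=0,\ (\xi+1)\zeta=0,\ \xi=1$ |
| $s'_1$ | $\Delta x^{i+2}=0$, $D_{i+2}=(C'\varepsilon)^2$ and $\Delta g'_0=0$ on $\Pi'_1$ | $\omega=10,\ (\xi-2)(\zeta+1)=0,\ 2\zeta=2$ |
| $s'_2$ | $\Delta g'_0=\Delta g'_1=0$ and $D_{i+3}=\varepsilon^2$ on $\Pi'_2$ | $2\zeta=6,\ 2(\xi-2)=3,\ (\xi-\frac12)(6-\zeta)=(\omega-20)^2$ |

In each row, the listed position solves the limiting system, and the Jacobian $J$ there is invertible. Write the normalized exact system as $\Phi_\varepsilon=0$. The map $\Phi_\varepsilon$ is continuous and converges uniformly to the limiting system. Hence, for every sufficiently small closed ball about the listed position, $y\mapsto y-J^{-1}\Phi_\varepsilon(y)$ maps the ball into itself once $\varepsilon$ is small. Brouwer's fixed point theorem gives exact solutions converging to that position. These solutions satisfy (b) for the new stage.

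*Step 3: the remaining conditions.* Take $V'$ as the new parameter set. The limits $\bar g'_h$ of $g'_h/X^2$ exist by Equation 10 and are independent of $C'$.

Consider an old member of $P$ or a candidate from $V'$, at position $(\xi,\zeta,\omega)$. Put $\sigma=\operatorname{sign}(\xi\zeta)$, which is constant on $V'$. If $\tau$ is small, then between this object and each new pivot, $K$ is negative and bounded away from zero, and $\Delta\xi\,\Delta\zeta$ has sign $\sigma$. Together with Steps 1 and 2, this proves (a).

For these objects we thus have $|K|=(\Delta\omega)^2-\sigma\,\Delta\xi\,\Delta\zeta$, which gives

$$(\bar g'_0,\bar g'_1,\bar g'_2)=\tau\big(-2\sigma\zeta,\ -2\sigma\xi,\ 6\omega+3\sigma(\xi-\zeta)\big)+\tau^2c_\sigma,$$

where the vector $c_\sigma$ depends only on $\sigma$. This map is affine and invertible, proving (c).

On the old members of $P$, both $|\bar g'_0|$ and $|\bar g'_1|$ are at least a positive constant times $\tau$. On $\Pi'_0,\Pi'_1,\Pi'_2$, the values of $\bar g'_0$ are $0,-2\tau^2,-6\tau^2$, and those of $\bar g'_1$ are $0,0,-3\tau^2$. So (d) holds for small $\tau$. ■

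**Theorem 4** *Fix $k\ge3$. As $\beta\to\infty$, the worst-case expansion of legal runs with $k$ iterations of Equation 9 is*

$$\Omega\big(\beta^{\,2^{\lfloor k/3\rfloor}-1}\big)\qquad\text{and}\qquad O\big(\beta^{\,2^{k-1}-1}\big),$$

*with constants depending on $k$. The lower bound holds on spaces of at most $2k+3$ objects whose nonzero distances lie in $[1/2,1]$.*

**Proof** Lemmas 5 and 6 give stages at iterations $3j$, with $X_1=\beta$ and $X_{j+1}=\beta X_j^2$. Thus $X_j=\beta^{2^j-1}$. Take $j=\lfloor k/3\rfloor$. This stage has $6j+3$ objects and supports $3j+2\ge k$ legal iterations. Coordinate $3j$ has spread $\Omega(X_j)$, while all distances are at most 1.

For the upper bound, let $c_i$ be the expansion of the single coordinate $x^i$, so $c_1\le3$. As the diameter is at most 2, the function $D_1(o,\cdot)$ is 4-Lipschitz and $a\mapsto(x^j_o-x^j_a)^2$ is $4c_j^2$-Lipschitz. Absolute values do not increase Lipschitz constants. Equation 9 therefore gives

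$$c_i\le4\beta\Big(1+\sum_{j<i}c_j^2\Big),$$

and induction yields $c_i=O(\beta^{2^{i-1}-1})$. ■

## 6 Concluding Remarks

We have determined the worst-case expansion of FastMap in the model of [5] up to a factor $1+O(1/\beta)$, for every $k\ge2$. For legal runs, the results have three consequences for similarity searching.

1. A correction factor that depends only on $k$ and $\beta$ must be at least of order $(2\beta)^{k-1}$ to prevent false dismissals. Requiring mutually farthest pivots leaves the power of $\beta$ unchanged.
2. With one pivot fixed, dividing the embedded distances by $2^{k+2}\beta$ prevents false dismissals for arbitrary query objects. This guarantees recall, but says nothing about how selective the resulting filter is.
3. For each $k\ge12$ and sufficiently large $\beta$, the heuristic of Equation 9 has a larger worst-case expansion than the original method.

The exact exponent in Theorem 4 remains open, as does the optimal dependence on $k$ for diametral runs. Our examples are worst-case constructions, and the question raised in [5] of the expansion on typical data also remains open.
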